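# The Computational Price of Second-Order Bounds for Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** A second-order regret bound replaces the number of rounds $n$ by the sum $Q$ of the squared payoffs of the action one competes with. With $N$ actions, the forecaster `prod` of Cesa-Bianchi, Mansour and Stoltz has regret of order $\sqrt{Q\ln N}$, but it has to list all the actions. Exponential weights, in contrast, run in polynomial time on exponentially many paths, trees or permutations. We show that this cost belongs to the bound and cannot be removed by changing the forecaster. First, on every exponentially large set of binary actions, it is NP-hard to improve on the exponent of the $\sqrt n$ rate with high probability, even when $Q=0$. Second, a forecaster that reaches actions in $\mathbb R^d$ through linear optimization or additive potentials needs $N^{\Omega(1)}$ calls to bring its expected regret below the order $\sqrt{dQ}$. Third, if sparse vectors planted in random subspaces are hard to detect, the best expected regret attainable in polynomial time for permutations, spanning trees and paths of size $r$ is of order $r^{1\pm o(1)}\sqrt Q$, against $\sqrt{Qr\ln r}$ for `prod`.

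## 1. Introduction

Prediction with expert advice is useful in combinatorial problems for two reasons. The regret grows only with the logarithm of the number of actions. Moreover, the forecaster often does not need to list these actions. If the payoff of a path is the sum of the payoffs of its edges, then exponential weights factor over the edges (Takimoto and Warmuth, 2003). More generally, a linear optimization routine is enough to obtain a regret of order $\sqrt n$ (Kalai and Vempala, 2005).

Cesa-Bianchi, Mansour and Stoltz (2007) sharpened the classical bounds in two ways. One bound holds for exponential weights and involves the variance of the payoffs under the forecaster's own distributions. The other holds for their forecaster `prod` and involves only the squared payoffs of the comparison action. The second is the one that approaches their stated goal, a regret governed by the variance of that action. It was developed by Hazan and Kale (2010), Steinhardt and Liang (2014), Gaillard, Stoltz and van Erven (2014), and Chen, Luo and Wei (2021).

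Cesa-Bianchi et al. observed that the weights of `prod` do not derive from an additive potential. For combinatorial actions this matters, because the square of a sum is not a sum over edges. The efficient substitutes we know of all give something up. Koolen and van Erven (2015) use coordinatewise variances, which ignore cancellations between the coordinates of an action. Chen et al. (2021) keep the squared payoffs of the action, but replace $\ln N$ by the rank of the payoff vectors, which may equal the dimension.

In this paper we ask whether any efficient forecaster can match the bound of `prod`. The answer is negative, and in three settings we determine what an efficient forecaster can obtain instead. The two kinds of second-order bounds therefore differ in their computational complexity.

We know of no earlier computational lower bound for second-order regret. Hazan and Koren (2016) showed that an optimization oracle does not make regret minimization efficient for unstructured experts. Weibel et al. (2026) and Sinha (2026) give lower bounds for online learning with linear oracles, and Assos, Brahmbhatt and Hazan (2026) derive one for tracking from a planted problem. In our games the classical bounds are efficiently attainable, and only their refinement is hard. The closest results are those of Kelner et al. (2024) and Buhai, Ding and Tiegel (2024). They obtain a quadratic gap in the sample complexity of sparse regression from the planted problem that we use in Section 6.

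## 2. An overview of our results

The actions form a set $S\subset\mathbb R^d$ of $N$ points. At round $t$ the forecaster draws an action $U_t\in S$. A pair $(z_t,\mu_t)\in\mathbb R^d\times\mathbb R$ is then revealed, and each action $u$ receives the payoff
$$x_{u,t}=\langle u,z_t\rangle+\mu_t .$$
The payoffs may have either sign, and their sequence is fixed in advance. We write
$$X_{u,n}=\sum_{t=1}^n x_{u,t},\qquad Q_{u,n}=\sum_{t=1}^n x_{u,t}^2,\qquad \widetilde X_n=\sum_{t=1}^n x_{U_t,t},\qquad \widehat X_n=\mathbb E\,\widetilde X_n ,$$
where the expectation is over the forecaster's randomization.

The forecaster is told three numbers $n$, $M$ and $Q$, which only makes lower bounds stronger. A payoff sequence and an action $u$ are *admissible* if all payoffs of all actions lie in $[-M,M]$ and $Q_{u,n}\le Q$. The *expected regret* and the *actual regret* of the forecaster are, respectively,
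$$\sup\,\bigl(X_{u,n}-\widehat X_n\bigr)\qquad\text{and}\qquad \sup\,\mathbb E\bigl[X_{u,n}-\widetilde X_n\bigr]_+ ,$$
with suprema over admissible pairs. A bound $R$ that holds with probability $1-1/n$ gives an actual regret of at most $R+2M$.

Our running examples are four sets of incidence vectors, which we call the *basic families* of size $r$:

- the $r$-element subsets of a set of $r^2$ elements;
- the paths through $r$ consecutive bundles of $r$ parallel edges;
- the perfect matchings of $K_{r,r}$, that is, the permutations;
- the spanning trees of $K_r$.

In each case $d\le r^2$ and $\ln N\le 2r\ln r$.

### 2.1. Known bounds

Theorem 1 of Cesa-Bianchi et al. (2007) states that `prod` has expected regret at most
$$\max\bigl\{2\sqrt{Q\ln N},\ 4M\ln N\bigr\}.\tag{1}$$
Its running time is linear in $N$. Exponential weights have actual regret of order $M\sqrt{n\ln N}$, and they also satisfy the variance bound in Section 4 of that paper. On the basic families they can be sampled in polynomial time (see Cesa-Bianchi and Lugosi, 2012). For matchings the sampling is approximate (Jerrum, Sinclair and Vigoda, 2004).

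Section 3 records two more benchmarks. A bound like (1) holds for the actual regret. In polynomial time, (1) holds for the expected regret with $\ln N$ replaced by about $d\ln n$.

### 2.2. Lower bound on the actual regret

In Section 4 we take an arbitrary set $S\subseteq\{0,1\}^d$ with $N\ge 2^{d^\varepsilon}$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time forecaster has actual regret $\mathrm{poly}(d)\,Mn^{1/2-\varepsilon}$, even for $Q=0$. Thus no structure of the action set can help.

### 2.3. Lower bounds on the expected regret

For the expected regret, the question is whether the dimension can be replaced by $\ln N$. Section 5 shows unconditionally that it cannot, for forecasters built on linear optimization or additive potentials. Section 6 shows the same for all polynomial-time forecasters on the basic families, under an average-case hypothesis. For these families the leading terms are as follows, up to factors $r^{o(1)}$ and powers of $\ln n$.

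| | Unlimited time | Polynomial time |
|---|---|---|
| Expected regret | at most $\sqrt{rQ}$ | $r\sqrt Q$ |
| Actual regret | at most $\sqrt{rQ}$ | exponent $1/2$ in $n$, even if $Q=0$ |

Section 7 transfers the lower bounds to other second-order quantities.

## 3. Two benchmarks

The results of this section are elementary. They fix the rates against which the lower bounds are measured.

### 3.1. Actual regret with unlimited time

Combining (1) with Bernstein's inequality would introduce the variance of the forecaster's draws, which can be much larger than $Q$. A quadratic correction in the exponent, as used by Hazan and Kale (2010) and Steinhardt and Liang (2014), avoids this.

**Lemma 1.** *For all $a\ge-1/8$, $\;e^{a-2a^2}\le 2-e^{-a}$.*

*Proof.* The function $g(a)=\ln(2-e^{-a})$ has $g(0)=0$ and $g'(0)=1$. Also $g''(a)=-y/(y-1)^2$ with $y=2e^a\ge 7/4$, so $g''\ge-4$. Taylor's formula gives $g(a)\ge a-2a^2$. ∎

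**Proposition 1.** *Let $q_{u,t}\ge x_{u,t}^2$ and $0<\eta\le1/(8M)$. Draw $U_t$ with probabilities proportional to*
$$w_{u,t}=\exp\Bigl(\eta X_{u,t-1}-2\eta^2\sum_{s<t}q_{u,s}\Bigr).$$
*Then, with probability at least $1-\delta$, all $u\in S$ satisfy*
$$\widetilde X_n\ \ge\ X_{u,n}-\frac{\ln(N/\delta)}{\eta}-2\eta\sum_{t=1}^n q_{u,t}.$$

*Proof.* Let $W_t=\sum_u w_{u,t}$ and $m_t=\mathbb E\,e^{-\eta x_{U_t,t}}$. Lemma 1 gives $W_{t+1}\le(2-m_t)W_t$. Since $(2-m_t)m_t\le1$, the process $(W_{t+1}/N)\,e^{-\eta\widetilde X_t}$ is a supermartingale starting at 1. By Markov's inequality it is at most $1/\delta$ at time $n$, with probability at least $1-\delta$. Use $W_{n+1}\ge w_{u,n+1}$ and take logarithms. ∎

Put $L=\ln(N/\delta)$. The choices $q_{u,t}=x_{u,t}^2$ and $\eta=\min\{1/(8M),\sqrt{L/(2Q)}\}$ bound the regret by $3\sqrt{QL}+8ML$.

**Remark 1.** Suppose that the actions are binary with at most $k$ ones, that $\mu_t=0$, and that the coordinates of each $z_t$ share a sign. Then $q_{u,t}=k\sum_i u_iz_{i,t}^2$ lies between $x_{u,t}^2$ and $kx_{u,t}^2$, and it is linear in $u$. Ordinary exponential weights thus achieve $3\sqrt{kQL}+8ML$. The hardness in Section 4 comes from cancellations between coordinates of opposite signs.

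### 3.2. Expected regret in polynomial time

Extend the payoffs affinely to the convex hull $K$ of $S$. We run `prod` on $K$, in the manner of Cover's (1991) universal portfolio. At round $t$, draw $y\in K$ with density proportional to $\prod_{s<t}(1+\eta x_{y,s})$, then draw an action with mean $y$. The analysis follows Blum and Kalai (1999). Chen et al. (2021) obtain the same order by other means, without knowing $Q$.

**Proposition 2.** *Let $L=1+d\ln(n+1)$ and $\eta=\min\{1/(2M),\sqrt{L/Q}\}$. The above forecaster has expected regret at most $2\sqrt{QL}+2ML$.*

*Proof.* Let $W$ be the average over $K$ of $\prod_{t\le n}(1+\eta x_{y,t})$. Telescoping and $\ln(1+a)\le a$ give $\ln W\le\eta\widehat X_n$.

Let $\lambda=1/(n+1)$. The set $(1-\lambda)u+\lambda K$ has relative volume at least $\lambda^d$, and on it $1+\eta x_{y,t}\ge(1-\lambda)(1+\eta x_{u,t})$. We have $(1-\lambda)^n\ge1/e$, and $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. Hence
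$$\ln W\ge-L+\eta X_{u,n}-\eta^2Q_{u,n}.$$
The regret is at most $L/\eta+\eta Q$, and we substitute $\eta$. ∎

The density is log-concave. Given linear optimization over $S$, both draws take polynomial time, up to any inverse-polynomial error (Grötschel, Lovász and Schrijver, 1988; Lovász and Vempala, 2007).

## 4. Actual regret: every large action set is hard

A mixture of actions can have zero payoff although each of its components fluctuates. Such a mixture is good enough for the expected regret. To keep the actual regret small, however, the forecaster must find a single action that does not fluctuate.

We use positive 1-in-3 satisfiability. Given triples of $h$ Boolean variables, the problem is to find an assignment with exactly one 1 in each triple. Deciding whether one exists is NP-complete (Schaefer, 1978). Recall that $S\subseteq\{0,1\}^d$ *shatters* a set of coordinates if every binary pattern on these coordinates occurs in $S$.

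**Lemma 2.** *Let $S$ shatter a given set of $h$ coordinates. Suppose that a forecaster, run with $M=2$ and $Q=0$, has actual regret $R\le\sqrt n/(40h^5)$. Then one run of the forecaster solves any satisfiable instance on $h$ variables with probability at least $1/2$.*

*Proof.* Identify the variables with the shattered coordinates, and let $m\le h^3$ be the number of triples. At each round draw a uniform triple $T_t$ and a uniform sign $\sigma_t$, independently, and set
$$x_{u,t}=\sigma_t\Bigl(\sum_{i\in T_t}u_i-1\Bigr).$$
Some action restricts to a solution, and all its payoffs vanish. The guarantee, averaged over the payoff sequences, gives $\mathbb E[-\widetilde X_n]_+\le R$. Since $\widetilde X_t$ is a centered martingale, $\mathbb E|\widetilde X_n|\le2R$.

Let $\pi$ be the probability that some $U_t$ restricts to a solution. When $U_t$ does not, it violates $T_t$ with probability at least $1/m$. Therefore
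$$\mathbb E\widetilde X_n^2\ge n(1-\pi)/m.$$
The increments are conditionally symmetric and bounded by 2, so
$$\mathbb E\widetilde X_t^4\le\mathbb E\widetilde X_{t-1}^4+24\,\mathbb E\widetilde X_{t-1}^2+16\le \mathbb E\widetilde X_{t-1}^4+96(t-1)+16 .$$
Thus $\mathbb E\widetilde X_n^4\le48n^2$. Hölder's inequality gives $(\mathbb E\widetilde X_n^2)^3\le(\mathbb E|\widetilde X_n|)^2\,\mathbb E\widetilde X_n^4$. It follows that
$$(1-\pi)^3\le192\,m^3R^2/n\le1/8 .\qquad∎$$

Every large set shatters many coordinates. The idea of using this fact to embed a hard problem in an arbitrary set comes from Papadimitriou, Schapira and Singer (2008).

**Theorem 1.** *Fix $\varepsilon>0$ and $C$. Let $S_d\subseteq\{0,1\}^d$ be any sets with $|S_d|\ge2^{d^\varepsilon}$ for all large $d$. Suppose that a forecaster for these sets runs in time polynomial in $d$ and $n$, and that for $Q=0$ its actual regret is at most*
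$$d^{C}Mn^{1/2-\varepsilon}.$$
*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If such a forecaster exists for one of the basic families, then $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* By the Sauer–Shelah lemma, $S_d$ shatters a set of $h\ge\ln|S_d|/\ln(d+1)$ coordinates. Hence $d$ is polynomial in $h$. The condition of Lemma 2 holds for some $n$ polynomial in $d$.

With the shattered set as advice, we obtain a randomized polynomial-time algorithm with one-sided error for an NP-complete problem. This implies $\mathrm{NP}\subseteq\mathrm{P/poly}$.

For the basic families no advice is needed. View the first three as sets of edges of $K_{r,r}$, with one bundle for each left vertex. In all four, any $\lfloor r/3\rfloor$ pairwise disjoint edges are shattered. ∎

**Remark 2.** Suppose that positive 1-in-3 satisfiability needs circuits of size $2^{\Omega(h)}$ for all large $h$. This is a nonuniform form of the exponential time hypothesis. The same proof then shows that a forecaster with the above regret needs time $N^{\Omega(1/\ln d)}$. Listing the actions, as Proposition 1 does, is thus optimal on all these sets up to a logarithmic factor in the exponent.

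## 5. Expected regret: forecasters based on additive potentials

We now let the forecaster compute without limit, but give it access to $S$ only through a *potential oracle*. A query consists of a vector $y\in\mathbb R^d$ and a nondecreasing function $\varphi:\mathbb R\to[0,\infty)$. The oracle returns $u\in S$ with probability proportional to $\varphi(\langle u,y\rangle)$. If all these weights vanish, it returns a uniformly chosen maximizer of $\langle u,y\rangle$. The forecaster may play any action that it has received.

Queries may depend on the past in any way. The model covers exponential weights, polynomial potentials, perturbed leaders and coordinatewise second-order corrections. It also covers convex programming and sampling over the hull of $S$, and hence Proposition 2.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that the following holds. Let $d_0\le d\le n\le N^c$, $N\le e^d$, $M=2\sqrt{\ln N}$ and $Q>0$. Let $S$ consist of $N$ independent uniform points on the sphere of radius $\sqrt d$. If a forecaster makes at most $N^c$ oracle calls, then its expected regret, averaged over $S$, is at least*
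$$c\,\min\bigl\{\sqrt{dQ},\ M\sqrt n\bigr\}-1 .$$

For instance, take $\ln N=(\ln d)^2$. Then (1) is of order $\sqrt Q\ln d$ for large $Q$, while polynomially many calls cannot beat $\sqrt{dQ}$ once $n\ge dQ/M^2$. When $M^2d\ln n\le Q\le M^2n/d$, Proposition 2 matches the theorem up to a factor $O(\sqrt{\ln n})$.

The proof uses the following cap bound (Ball, 1997). If $\omega$ is uniform on the unit sphere of $\mathbb R^p$ and $\|y\|\le1$, then
$$\mathbb P\bigl(\langle\omega,y\rangle\ge a\bigr)\le e^{-pa^2/2}\qquad\text{for all }a>0.\tag{2}$$
Put $s=\sqrt{\ln N}/4$, so that $M=8s$.

**Lemma 3.** *Let $d^8\le N\le e^d$, and let $S_0$ consist of $N-1$ independent uniform points on the sphere of radius $\sqrt d$. With probability tending to 1 as $d\to\infty$, every halfspace $\{u:\langle u,y\rangle\ge s\}$ with $\|y\|=1$ contains at least $\sqrt N$ points of $S_0$.*

*Proof.* Write a uniform point as $u=\sqrt d\,G/\|G\|$, with $G$ standard Gaussian. If $G_1\ge2s$ and $\sum_{i\ge2}G_i^2\le2d$, then
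$$u_1\ge 2s\sqrt d\big/\sqrt{4s^2+2d}\ge s.$$
Each halfspace therefore has measure at least $\frac12\mathbb P(G_1\ge2s)$, which exceeds $N^{-1/4}$ for large $N$.

By the Vapnik–Chervonenkis inequality, the expected largest difference between the empirical and true measures of a halfspace is $O(\sqrt{d\ln N/N})$. This is $o(N^{-1/4})$, and Markov's inequality concludes. ∎

*Proof of Theorem 2.* We take $c=1/1000$ and $d$ large. We build a fair game in which one action has a small stake on each future total.

Let $m=\lfloor d/2\rfloor$ and $\ell=\lfloor n/m\rfloor$, so that $m\ell\ge n/2$. Split the first $m\ell$ rounds into $m$ blocks of length $\ell$. The other rounds have zero payoffs. Draw independently:

- a set $S_0$ as in Lemma 3;
- a uniform orthonormal system $b_1,\dots,b_m,\omega$ in $\mathbb R^d$;
- uniform signs $\sigma_1,\dots,\sigma_{m\ell}$.

In block $j$ the payoffs are $x_{u,t}=\sigma_t\langle u,b_j\rangle$. Let $\xi_j$ be the sum of the signs in this block. With the convention $\operatorname{sgn}0=1$, define
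$$\beta=\min\Bigl\{\sqrt{Q/n},\ \frac{s}{2\sqrt m}\Bigr\},\qquad u^*=\beta\sum_{j=1}^m\operatorname{sgn}(\xi_j)\,b_j+\sqrt{d-m\beta^2}\;\omega .$$
By rotation invariance $u^*$ is uniform on the sphere, and it is independent of $S_0$. Thus $S=S_0\cup\{u^*\}$ has the required law.

We have $Q_{u^*,n}\le n\beta^2\le Q$. Hölder's inequality and $\mathbb E\xi_j^4\le3\ell^2$ give $\mathbb E|\xi_j|\ge\sqrt{\ell/3}$. Hence
$$\mathbb E X_{u^*,n}=\beta\sum_j\mathbb E|\xi_j|\ \ge\ \frac1{\sqrt6}\min\Bigl\{\sqrt{mQ},\ \frac{M\sqrt n}{16}\Bigr\}.\tag{3}$$

Let $\mathcal G$ be the event that the conclusion of Lemma 3 holds and that $|\langle u,b_j\rangle|\le M$ for all $u\in S_0$ and all $j$. By (2), the second condition fails with probability at most $2m/N$. So $\mathbb P(\mathcal G)\ge1/2$. The event $\mathcal G$ is independent of the signs, and on it the payoff sequence and $u^*$ are admissible.

Consider first the run in which the oracle uses $S_0$ in place of $S$. In this run, $\sigma_t$ is independent of $\mathcal G$, the $b_j$ and $U_t$ taken together. The expected reward on $\mathcal G$ is therefore zero. Moreover, given $S_0$, the $b_j$, the signs and the whole run, $\omega$ is uniform on the unit sphere of a subspace of dimension $d-m\ge d/2$.

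Let $y$ be a nonzero query vector of this run, normalized so that $\|y\|=1$. The first term of $u^*$ has norm at most $s/2$, so (2) gives
$$\mathbb P\bigl(\langle u^*,y\rangle>s\bigr)\le\mathbb P\Bigl(\langle\omega,y\rangle>\frac s{2\sqrt d}\Bigr)\le e^{-s^2/16}=N^{-1/256}.$$
If $\langle u^*,y\rangle\le s$ and $\mathcal G$ holds, then at least $\sqrt N$ other actions have a score as high as that of $u^*$. As $\varphi$ is nondecreasing, the oracle for $S$ would return $u^*$ with probability at most $N^{-1/2}$. For $y=0$ this probability is $1/N$.

Conditionally on not returning $u^*$, the oracle for $S$ has the same law as the oracle for $S_0$. We may thus couple the two runs until $u^*$ is first returned. The probability that $\mathcal G$ holds and the runs differ is at most $2N^{c-1/256}$. In that case the rewards differ by at most $2Mn$. In the true run, therefore,
$$\mathbb E\bigl[\mathbb I_{\mathcal G}\widetilde X_n\bigr]\le4MN^{2c-1/256}\le1 .$$

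The expected regret is nonnegative for every $S$, since the zero sequence is admissible. Its average is thus at least $\mathbb P(\mathcal G)\,\mathbb EX_{u^*,n}-1$, and (3) concludes the proof. ∎

## 6. Expected regret: paths, trees and permutations

We now remove the oracle. The forecaster knows the action set and may be any randomized polynomial-time algorithm. The argument of Section 4 no longer applies, since the forecaster never has to exhibit a good action. We use an average-case assumption instead.

### 6.1. The planted problem

Fix $\alpha\in(1/2,1)$. For an integer $D$, let $k=\lceil D^\alpha\rceil$ and $m=\lfloor D/2\rfloor$. Consider two laws for an $m\times D$ matrix $A$.

- *Null law.* The rows are independent standard Gaussian vectors.
- *Planted law.* A vector $v\in\{-1,0,1\}^D$ with $k$ nonzero entries is drawn uniformly. The rows are independent centered Gaussian vectors with covariance $I-(1-1/D)\,vv^\top/k$.

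Under the planted law, the kernel of $A$ passes close to the sparse vector $v$.

**Hypothesis (P).** *For every $\alpha\in(1/2,1)$, no randomized polynomial-time test distinguishes these laws with both error probabilities tending to zero.*

This is the conjectured hard regime of the planted sparse vector problem, also studied as sparse principal component analysis with a negative spike. Lower bounds against low-degree polynomials support the threshold $k\approx\sqrt D$ (Ding et al., 2021; Mao and Wein, 2021). Kelner et al. (2024) and Buhai et al. (2024) rely on hypotheses of this form, with other choices of parameters. The lattice methods that solve the noiseless problem (Zadik et al., 2022) tolerate only exponentially small noise, whereas here its variance is $1/D$. Hypothesis (P) is nevertheless unproved, and it is not known to follow from $\mathrm P\neq\mathrm{NP}$.

**Theorem 3.** *Assume (P), and fix $\varepsilon\in(0,1/2)$ and $C$. For each of the basic families, no forecaster running in time polynomial in $r$ and $n$ has, for all $r$, $n$, $M$ and $Q$, expected regret at most*
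$$r^{1-\varepsilon}(\ln n)^C\sqrt Q+r^CMn^{1/2-\varepsilon}.\tag{4}$$

Proposition 2 gives $O(r\sqrt{Q\ln n}+Mr^2\ln n)$ in polynomial time, so the exponent of $r$ is sharp. With unlimited time, (1) gives the leading term $O(\sqrt{Qr\ln r})$.

### 6.2. Sparse vectors as combinatorial actions

A *labeling* assigns to each of the $d$ coordinates either zero or a signed basis vector of $\mathbb R^D$. We write $\Lambda u$ for the sum of the labels used by the action $u$.

**Lemma 4.** *Let $D$ be large and $r=20k$. Each basic family of size $r$ has an explicit labeling with two properties.*

1. *Some action $u_0$ satisfies $\Lambda u_0=0$.*
2. *With probability tending to 1 over $v$, there are actions $u_+$ and $u_-$ with $\Lambda u_\pm=\pm v$.*

*Proof.* Let $w=\lceil\sqrt D\rceil$ and $J=\lceil4k/w\rceil$. Identify the coordinates of $\mathbb R^D$ with distinct pairs $(a,b)\in\{1,\dots,w\}^2$.

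Build a complete bipartite graph $H$. Its left side has $J$ copies of each $a$. Its right side has $J$ copies of each pair $(b,\tau)$, where $\tau=\pm1$. An edge from a copy of $a$ to a copy of $(b,\tau)$ has label $\tau e_{(a,b)}$, or zero if $(a,b)$ is unused. Since $wJ\le5k$, the two sides have at most $5k$ and $10k$ vertices.

The number of nonzero entries of $v$ with a given $a$, or with a given $b$, is hypergeometric with mean at most $kw/D\le2k/w$. By Chernoff's bound, all these numbers are at most $J$, except with probability at most $2we^{-2k/(3w)}$. This tends to zero because $\alpha>1/2$. We can then give each nonzero entry its own left and right copies. This yields a matching of $H$ with label sum $v$, and another with label sum $-v$. The empty matching has label sum zero.

Place $H$ inside $K_{r,r}$ and label all other edges by zero. At least half of the vertices on each side lie outside $H$. Any matching of $H$ thus extends to a perfect matching through edges outside $H$. A perfect matching is also an $r$-element set of edges, and a choice of one edge in each bundle. This covers the first three families.

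For spanning trees, place $H$ inside $K_r$ and pick a vertex outside $H$. A matching of $H$ is a forest, and we complete it by joining every other component to this vertex. ∎

### 6.3. From a forecaster to a test

An action with zero payoffs limits what the forecaster can lose. In a fair game it therefore also limits what the forecaster can win. This is the familiar link between regret and betting (see McMahan and Orabona, 2014).

**Lemma 5.** *Fix affine functions $f_1,\dots,f_n$, bounded by $M$ on $S$ and vanishing at some $u_0\in S$. Let $x_{u,t}=\sigma_tf_t(u)$, with independent uniform signs $\sigma_t$. If a forecaster has expected regret at most $R$, then for all $a>0$,*
$$\mathbb P_\sigma\bigl(\widehat X_n\ge a\bigr)\le R/a .$$

*Proof.* The action $u_0$ is admissible for every choice of signs, so $\widehat X_n+R\ge0$. The average of $\widehat X_n$ over the signs is zero. Markov's inequality bounds the probability by $R/(R+a)$. ∎

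The test below hides the future totals of the signs in the matrix. Under the null law this leaves no trace. Under the planted law the hidden action collects these totals.

*Proof of Theorem 3.* Suppose that a polynomial-time forecaster satisfies (4). Choose $\alpha\in(1/2,1)$ with $1/(2\alpha)>1-\varepsilon$. Let $r=20k$, and let $\Lambda$ be the labeling of Lemma 4. Let $\ell$ be an odd integer of order $D^{C'}$, for a constant $C'$ fixed below. Set
$$n=m\ell,\qquad M=rD,\qquad Q=k\ell\ln D,\qquad a=\frac{\sqrt{km\ell}}{\ln D}.$$

Let $R$ be the value of (4) for these parameters. Its first term is $o(a)$, because $\sqrt m$ is of order $r^{1/(2\alpha)}$. Its second term is $o(a)$ if $C'$ is large enough. We fix such a $C'$, so that $R=o(a)$.

*The test.* Given $A$, draw uniform signs $\sigma_1,\dots,\sigma_n$ and split the rounds into $m$ blocks of length $\ell$. Let $\xi\in\mathbb R^m$ be the vector of block sums. It is nonzero since $\ell$ is odd. Put $\zeta=\xi/\|\xi\|$, draw a standard Gaussian vector $g\in\mathbb R^D$, and form
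$$B=(I-\zeta\zeta^\top)A+\zeta g^\top.\tag{5}$$
If some entry of $B$ exceeds $D$ in absolute value, answer "null". Otherwise let $b_j$ be the $j$-th row of $B$, and use in block $j$ the payoffs
$$x_{u,t}=\sigma_t\langle b_j,\Lambda u\rangle .$$
Each action has at most $r$ ones, so these payoffs are bounded by $M$.

Estimate $\widehat X_n$ by averaging $(Mn)^2$ independent runs of the forecaster on this one sequence. The estimate has variance at most 1, so its error is below $a/4$ with probability tending to 1. Answer "planted" if the estimate is at least $a/2$, and "null" otherwise. The test takes polynomial time.

*The null law.* Fix the signs. Formula (5) replaces the component along $\zeta$ of each column of $A$ by a fresh standard Gaussian variable. Hence $B$ has independent standard Gaussian entries, whatever the signs are. It follows that $B$ is independent of the signs.

We may therefore apply Lemma 5 conditionally on $B$, with the action $u_0$ of Lemma 4. The probability that the forecaster is run and $\widehat X_n\ge a/4$ is at most $4R/a$, which tends to zero. The test answers "null" with probability tending to 1.

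*The planted law.* Given $v$ and the signs, the entries of $B$ are centered Gaussian variables of variance at most 1. With probability tending to 1, they are all bounded by $D$ and the actions $u_\pm$ exist. Since $\zeta^\top B=g^\top$,
$$X_{u_\pm,n}=\pm\langle\xi,Bv\rangle=\pm\|\xi\|\,\langle g,v\rangle,$$
$$Q_{u_\pm,n}=\ell\,\|Bv\|^2\le\ell\bigl(\|Av\|^2+\langle g,v\rangle^2\bigr).$$

We have $\mathbb E\|Av\|^2=mk/D\le k$ and $\mathbb E\langle g,v\rangle^2=k$. By Markov's inequality, $Q_{u_\pm,n}\le Q$ with probability tending to 1.

The variables $\xi_j^2$ are independent, with mean $\ell$ and variance at most $2\ell^2$. So $\|\xi\|^2\ge m\ell/2$ with probability tending to 1. Also $|\langle g,v\rangle|\ge2\sqrt k/\ln D$ with probability tending to 1.

On all these events, one of $u_+$ and $u_-$ is admissible and has cumulative payoff at least $a$. The guarantee forces $\widehat X_n\ge a-R\ge3a/4$ for large $D$. The test thus answers "planted" with probability tending to 1, which contradicts (P). ∎

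**Remark 3.** The forecaster does not need to handle real numbers. Rounding $B$ to multiples of $D^{-2}$ preserves its independence from the signs under the null law. It moves $Bv$ by at most 1 in norm, which is negligible in the estimates under the planted law.

## 7. Other second-order quantities

### 7.1. The best action and its variance

One might ask for a guarantee only against the best action, in terms of the sum $Q_n^*$ of its squared payoffs. This is no easier.

**Lemma 6.** *Let $S\subseteq\{0,1\}^d$ and $n'=(2d+1)n+1$. Suppose that a forecaster has expected (respectively, actual) regret at most $R$ against the best action, on all sequences of length $n'$ with payoffs bounded by $M$ and $Q_{n'}^*\le Q$. Then over its first $n$ rounds it has expected (respectively, actual) regret at most $R$ in the sense of Section 2.*

*Proof.* Given an admissible sequence and action $u$, append $2dn+1$ rounds with payoffs $x_{u',t}=-(M/d)\|u'-u\|_1$. These are affine in $u'$ on the cube. Every other action loses more than $2Mn$, so $u$ becomes the unique best action and $Q^*_{n'}=Q_{u,n}$. The appended payoffs are nonpositive and vanish at $u$. Hence the regret against $u$ cannot decrease during these rounds. ∎

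Theorems 1 and 3 thus apply to bounds stated in terms of $Q_n^*$. They also apply to the empirical variance $\sum_t(x_{u,t}-X_{u,n}/n)^2$ of the best action, since it is at most $Q_n^*$. Adding $M$ to all payoffs changes neither this variance nor the regret. For variance bounds, the hardness therefore persists when all payoffs are nonnegative.

### 7.2. Translated payoffs

Cesa-Bianchi et al. (2007) also run `prod` on the payoffs $x_{u,t}-\widehat x_t$, where $\widehat x_t$ is the forecaster's mean reward. The bounds of Gaillard et al. (2014) and Koolen and van Erven (2015) for experts have this form. The usual argument for curved losses shows that they are at least as hard to attain.

**Lemma 7.** *Suppose that a forecaster outputs points of the convex hull of $S$, with payoffs $\widehat x_t$. Suppose that, for all payoffs bounded by $2M$ and all $u\in S$,*
$$\sum_{t=1}^n(x_{u,t}-\widehat x_t)\le\gamma\sqrt{\sum_{t=1}^n(x_{u,t}-\widehat x_t)^2}+\kappa .$$
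*Then rescaling its inputs yields a forecaster with expected regret at most $2\gamma\sqrt Q+2M\gamma^2+\kappa$.*

*Proof.* Let $\eta=\min\{1/(2M),\gamma/\sqrt Q\}$. Pass to the given forecaster the true payoffs multiplied by $a_t=1-2\eta\widehat x_t\in[0,2]$, where $\widehat x_t$ is the true payoff of its point. Let $V=\sum_t(x_{u,t}-\widehat x_t)^2$ and $f(x)=x-\eta x^2$. Then
$$\sum_t\bigl(f(x_{u,t})-f(\widehat x_t)\bigr)=\sum_ta_t(x_{u,t}-\widehat x_t)-\eta V\le2\gamma\sqrt V+\kappa-\eta V\le\frac{\gamma^2}\eta+\kappa .$$
The regret against an admissible $u$ is therefore at most $\eta Q+\gamma^2/\eta+\kappa$. ∎

**Corollary 1.** *Assume (P). On the basic families, no polynomial-time forecaster satisfies the inequality of Lemma 7 with $\gamma=r^{1-\varepsilon}(\ln n)^C$ and $\kappa=r^CMn^{1/2-\varepsilon}$.*

*Proof.* Combine Lemma 7 with Theorem 3, for a larger $C$. Points of the hull can be written as mixtures of actions in polynomial time. ∎

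## 8. Discussion and open problems

On the basic families, second-order bounds based on the forecaster's own variance are attainable in polynomial time. Bounds based on the comparison action are not, under the stated assumptions. In expectation they cost the dimension in place of $\ln N$. With high probability they cannot improve the exponent of $n$ at all.

The three lower bounds have different scopes. Theorem 1 rests on a worst-case assumption. Theorem 2 is unconditional but restricts the access to the actions. Theorem 3 rests on (P), and it gives only a quadratic gap in the complexity term. We have not settled the following questions.

- For $k$-element subsets of a ground set of size $d\gg k^2$, does some polynomial-time forecaster have expected regret $\mathrm{poly}(k,\ln d,\ln n)(\sqrt Q+M)$? Theorem 3 only shows that the factor must be nearly $k$.
- Can (P) be replaced by the planted clique conjecture or by a lattice assumption?
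- Cesa-Bianchi et al. (2007) also prove a bound in terms of the larger quantity $\max_{t\le n}Q_t^*$. Our constructions do not control the intermediate leaders, so they say nothing about that bound. Can it be attained efficiently?
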